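# A Short Inductive Proof of the Greedy Guarantee for Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Influence maximization asks for $k$ members of a social network whose adoption of a product leads to the largest expected number of adopters. Kempe, Kleinberg and Tardos showed that a randomized greedy algorithm approximates the optimum within a factor of $1-1/\mathrm e-\varepsilon$, both in the Independent Cascade model and in the Linear Threshold model with independent uniform thresholds. The difficult step is to show that influence is submodular. They treat the two models separately, and they rely on a theorem of Mossel and Roch when the weights entering a node sum to more than 1.

We give one short, self-contained proof for both models, with no bound on the sums of the weights. It is an induction on the number of nodes. Removing an active node leaves a smaller network of the same kind, in which each node is, on average, no easier to activate than before.

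**Key words and phrases:** social networks, influence, approximation algorithms, submodular function

## 1 Introduction

People often adopt a product or an idea because their acquaintances have done so. A few early adopters can therefore affect a large part of a population, and it is natural to ask how they should be chosen. Domingos and Richardson [3] raised this question in the context of marketing, and Kempe, Kleinberg and Tardos [5] cast it as a discrete optimization problem.

In their formulation, a set $A$ of *seeds* in an $n$-node network is made active, and activity then spreads by a random process. The *influence* $\sigma(A)$ is the expected number of nodes that ever become active. Given $k$ with $1\le k\le n$, the goal is to find a set of $k$ seeds with the largest influence. We denote this largest value by $\mathrm{OPT}$.

The problem is NP-hard, but choosing seeds greedily works well if $\sigma$ has diminishing returns. Most of the work goes into proving that it does. In a threshold model, two seeds may together activate a node that neither activates alone, so diminishing returns appear only after averaging. The purpose of this article is to give a simple way of carrying out that averaging.

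### 1.1 Our results

We give a new proof of the main theorem of [5]. The models are defined in Section 2. As in [5], the algorithm uses random sampling.

**Theorem 1.1.** *Consider the Independent Cascade model, or the Linear Threshold model with independent uniform thresholds and arbitrary edge weights in $[0,1]$. For any $\varepsilon,\delta\in(0,1)$, a randomized algorithm finds a $k$-node set $A$ such that $\sigma(A)\ge(1-1/\mathrm e-\varepsilon)\,\mathrm{OPT}$ with probability at least $1-\delta$. Its running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

Write $S+x$ for $S\cup\{x\}$ and $S-x$ for $S\setminus\{x\}$. A set function $g$ is *submodular* if
$$g(A\cup B)+g(A\cap B)\le g(A)+g(B)\qquad\text{for all }A,B.$$
Equivalently, for each $x$, the gain $g(S+x)-g(S)$ is non-increasing over sets $S$ not containing $x$. We derive Theorem 1.1 from the following form of the Mossel–Roch theorem [6], which we prove from first principles.

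**Theorem 1.2.** *Suppose that each node $v$ independently draws a monotone rule saying which sets of active nodes activate it, and that the empty set never does. If, for every $v$, the probability that $S$ activates $v$ is a submodular function of $S$, then $\sigma$ is monotone and submodular.*

To prove it, we let one seed act on its neighbors and then delete it. A neighbor that resists may now be easier to activate, because it has been pushed toward its threshold. A neighbor that yields cannot be activated a second time. On average, the second effect offsets the first. Averages suffice because, once the other rules are fixed, the size of the final set is an affine function of a single value of the remaining rule.

### 1.2 Earlier work

The original proof [5] represents each model by reachability in a random graph of "live" edges. For the Independent Cascade model this is immediate, and for that model alone we claim no simplification. For the Linear Threshold model, the representation requires the weights entering each node to sum to at most 1. The same special case was analyzed through node-deletion recursions and acyclic paths in [8].

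Live edges cannot cover all of Theorem 1.1. Suppose that three nodes each send an edge of weight $1/2$ to a fourth. Each edge would have to be live with probability $1/2$, and of any two edges, at least one would have to be live with probability 1. This calls for three disjoint events of probability $1/2$.

For such weights, [5] invokes Mossel and Roch [6]. Their proof couples four processes through three phases. It shows that seeds may be added in stages, reveals the thresholds gradually, reflects them in the last phase, and maintains two invariants over time. Chen [1] recently proved a stronger theorem, concerning differences of all orders. He uses Möbius inversion to give live-edge graphs signed weights, shows that these reproduce the diffusion, and groups them into non-negative terms with a decision tree. Our proof needs no such coupling and no live-edge representation, and it does not translate one model into the other. Wu et al. [9] also report a simplified proof of the Mossel–Roch theorem. We know their note only from its abstract, so this comparison does not extend to it.

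Several of our ingredients are known. The closest precedent is the residual process used in [5, Section 5.2] for the Decreasing Cascade model. That argument needs the residual process to be weaker *conditioned on every outcome*, which fails for linear thresholds. Our contribution is to remove one node at a time and compare only averages. Random monotone rules form the Boolean-function triggering model of Chen, Teng and Zhang [2], who proved it equivalent to the general Threshold model. Lemma 3.1 could be deduced from that equivalence, but we prove it directly. The description of the final set as a smallest closed set is standard. The algorithm is that of [5], and its analysis in Section 4 is the argument of Nemhauser, Wolsey and Fisher [7] with an error term.

## 2 Models of diffusion

Let $V$ be the set of nodes and $A_t$ the set active at step $t$, with $A_0=A$. Active nodes stay active. Both models take the form
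$$A_{t+1}=A_t\cup\{v: r_v(A_t)=1\},\tag{2.1}$$
where the random functions $r_v:2^V\to\{0,1\}$ are drawn once, before the process starts. We call $f_v(S)=\mathbb E[r_v(S)]$ the *activation function* of $v$.

### 2.1 The Linear Threshold model

An edge from $w$ to $v$ has a weight $b_{v,w}\in[0,1]$, and missing edges have weight 0. The nodes draw independent uniform thresholds $\theta_v\in(0,1]$, and $r_v(S)=1$ exactly when $\sum_{w\in S}b_{v,w}\ge\theta_v$. Thus
$$f_v(S)=\min\Big(1,\sum_{w\in S}b_{v,w}\Big).$$
The gain from adding $x\notin S$ is $\min(b_{v,x},\,1-f_v(S))$. This is non-increasing in $S$, so $f_v$ is submodular.

### 2.2 The Independent Cascade model

A newly active node $w$ makes one attempt to activate each inactive node $v$. The attempt succeeds according to an independent coin of bias $p_{w,v}$, which is 0 for missing edges. As in [5], flip all the coins in advance. Let $r_v(S)=1$ exactly when some $w\in S$ has a successful coin for $v$. While $v$ is inactive, all earlier attempts on it have failed, so the process obeys (2.1). Here
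$$f_v(S)=1-\prod_{w\in S}(1-p_{w,v}).$$
The gain from adding $x\notin S$ is $p_{x,v}(1-f_v(S))$, so $f_v$ is again submodular.

### 2.3 A general model

We will use only the following properties of the two models.

**Definition 2.1.** A *rule* is a monotone function $r:2^V\to\{0,1\}$ with $r(\emptyset)=0$. A *system* on $V$ is a family $(r_v)_{v\in V}$ of independent random rules. The system is *submodular* if all its activation functions are.

Let $\varphi(A)$ be the final set of the process (2.1), so that $\sigma(A)=\mathbb E|\varphi(A)|$. Theorem 1.2 says that $\sigma$ is monotone and submodular in every submodular system.

For fixed rules, call a set $T$ *closed* if $r_v(T)=0$ for all $v\notin T$. Then
$$\varphi(A)\text{ is the smallest closed set containing }A.\tag{2.2}$$
Indeed, the process stops at a closed set. It also never leaves a closed set $T$, since $A_t\subseteq T$ gives $r_v(A_t)\le r_v(T)=0$ for $v\notin T$.

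By (2.2), $\varphi(\emptyset)=\emptyset$, and $\varphi(A)$ can only grow if we enlarge $A$ or increase a rule. In particular, $\sigma$ is monotone and $\sigma(\emptyset)=0$.

## 3 Comparison of models

We first show that two systems can be compared through their activation functions alone, even if their rules look quite different.

**Lemma 3.1.** *If two systems on $V$ have activation functions with $\tilde f_v(S)\le f_v(S)$ for all $v$ and $S$, then their influence functions satisfy $\tilde\sigma(A)\le\sigma(A)$ for all $A$.*

*Proof.* By changing the distribution of one rule at a time, we may assume that the systems differ only at one node $v$. Fix the rules of all other nodes. Let $S$ be the final set from $A$ when $v$ has the zero rule, and let $T$ be the final set from $A+v$. Neither set depends on $r_v$, and $S\subseteq\varphi(A)\subseteq T$.

If $r_v(S)=0$, then $S$ is closed, so $\varphi(A)=S$. If $r_v(S)=1$, then $r_v(\varphi(A))=1$, so the closed set $\varphi(A)$ contains $A+v$ and equals $T$. Hence
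$$|\varphi(A)|=|S|+r_v(S)\cdot|T\setminus S|.$$
Since $r_v$ is independent of the other rules, its average given those rules is $f_v(S)$ in one system and $\tilde f_v(S)\le f_v(S)$ in the other. Averaging over the other rules gives the claim. □

## 4 The greedy algorithm and its analysis

In this section we derive Theorem 1.1 from Theorem 1.2. Let $M=\lceil 2n^2\varepsilon^{-2}\ln(2n^2/\delta)\rceil$.

> **Algorithm 1** (Greedy selection with sampling)
>
> Set $A=\emptyset$, repeat the following $k$ times, and return $A$.
> 1. For each $x\notin A$, estimate $\sigma(A+x)$ by the average final size in $M$ fresh, independent simulations.
> 2. Add to $A$ a node with the largest estimate.

*Proof of Theorem 1.1.* The algorithm makes at most $n^2$ estimates, and each simulation lasts at most $n$ steps, so the running time is as claimed.¹

Hoeffding's inequality [4] states that an average of $M$ independent variables in $[0,n]$ differs from its mean by at least $\eta$ with probability at most $2\exp(-2M\eta^2/n^2)$. For $\eta=\varepsilon/2$, this is at most $\delta/n^2$. The bound applies to each estimate conditioned on the earlier rounds. So with probability at least $1-\delta$, all estimates are within $\varepsilon/2$ of their true values. Assume that this happens. Then in each round, the gain of the chosen node is within $\varepsilon$ of the best available gain.

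Let $O$ be an optimal set, $A$ the current set, and $d=\mathrm{OPT}-\sigma(A)$. By Theorem 1.2,
$$d\le\sigma(A\cup O)-\sigma(A)\le\sum_{x\in O\setminus A}\big(\sigma(A+x)-\sigma(A)\big).$$
The sum has at most $k$ terms, all non-negative, so some node has gain at least $d/k$. The round therefore replaces $d$ by at most $(1-1/k)d+\varepsilon$. After $k$ rounds,
$$d\le(1-1/k)^k\,\mathrm{OPT}+k\varepsilon\le(1/\mathrm e+\varepsilon)\,\mathrm{OPT},$$
where we used $\mathrm{OPT}\ge k$. □

¹ The input numbers are rational, say with common denominator $D$. A coin or a threshold then requires only a uniform integer in $\{1,\dots,D\}$, since a threshold matters only through $\lceil D\theta_v\rceil$. Such an integer can be drawn from $\ell+\lceil\log_2D\rceil$ fair bits with total variation error at most $2^{-\ell}$, and these errors can be absorbed into $\delta$.

## 5 Submodularity of influence

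It remains to prove Theorem 1.2. We first describe what is left of a submodular system after one seed has acted, and then carry out the induction.

### 5.1 Removing a seed

Fix a node $u$ and let $V'=V-u$. Let
$$N=\{v\in V':r_v(\{u\})=1\}$$
be the random set of nodes that $u$ activates on its own. For $v\in V'$ and $S\subseteq V'$, define the *residual rule*
$$r'_v(S)=r_v(S+u)-r_v(\{u\}).\tag{5.1}$$
This equals 0 if $v\in N$ and $r_v(S+u)$ otherwise, so it is a rule on $V'$. Write $\varphi'$ for the final set under the residual rules. For a seed set $X$ containing $u$, write $X'=(X-u)\cup N$.

**Lemma 5.1.** *In a submodular system, the following hold.*

*(a) For every outcome of the rules and every $X$ containing $u$, we have $\varphi(X)=\varphi'(X')+u$.*

*(b) Conditioned on any value of $N$ that has positive probability, the residual rules form a submodular system on $V'$.*

*(c) Without conditioning, $\mathbb E|\varphi'(B)|\le\sigma(B)$ for every $B\subseteq V'$.*

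*Proof.* (a) Let $T\subseteq V'$. By (5.1), $r_v(T+u)=0$ if and only if $r'_v(T)=0$ and $v\notin N$. So $T+u$ is closed and contains $X$ if and only if $T$ is closed for the residual rules and contains $X'$. Now apply (2.2).

(b) Fixing $N$ imposes a separate condition on each rule, so the rules remain independent. If $v\in N$, its residual activation function is 0. If $v\notin N$, it is
$$\mathbb E\big[r'_v(S)\,\big|\,r_v(\{u\})=0\big]=\frac{f_v(S+u)-f_v(\{u\})}{1-f_v(\{u\})},\tag{5.2}$$
which is submodular in $S$ because $f_v$ is.

(c) Each $r'_v$ is determined by $r_v$, so the residual rules are also independent without conditioning. To view them as a system on $V$, give $u$ the zero rule and use (5.1) for all $S\subseteq V$. This leaves $\varphi'(B)$ unchanged, since $u$ never becomes active. As $f_v$ is submodular and non-negative,
$$\mathbb E[r'_v(S)]=f_v(S+u)-f_v(\{u\})\le f_v(S).\tag{5.3}$$
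The claim follows from Lemma 3.1. □

Equations (5.2) and (5.3) show the two effects described in the introduction. The denominator in (5.2) can make a node easier to activate, but it cancels against the probability that the node resists $u$.

### 5.2 The induction

*Proof of Theorem 1.2.* Monotonicity was shown in Section 2.3. We prove, by induction on $|V|$, that every submodular system satisfies
$$\sigma(A\cup B)+\sigma(A\cap B)\le\sigma(A)+\sigma(B).\tag{5.4}$$
This is trivial when $A=\emptyset$, which covers the base case $V=\emptyset$. Otherwise choose $u\in A$, taking it from $A\cap B$ if that set is non-empty.

Let $\sigma_N$ be the influence function of the residual system conditioned on $N$. By Lemma 5.1(b) and the induction hypothesis, $\sigma_N$ is submodular. By Lemma 5.1(a), and because $X'$ is determined by $N$,
$$\sigma(X)=1+\mathbb E[\sigma_N(X')]\qquad\text{whenever }u\in X.\tag{5.5}$$

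Suppose first that $u\in A\cap B$. Then $(A\cup B)'=A'\cup B'$ and $(A\cap B)'=A'\cap B'$. Taking expectations in
$$\sigma_N(A'\cup B')+\sigma_N(A'\cap B')\le\sigma_N(A')+\sigma_N(B')$$
and applying (5.5) to each term gives (5.4).

Suppose instead that $A\cap B=\emptyset$. Then $(A\cup B)'=A'\cup B$. Since $\sigma_N$ is submodular and non-negative,
$$
\begin{aligned}
\sigma(A\cup B)&=1+\mathbb E[\sigma_N(A'\cup B)]\\
&\le 1+\mathbb E[\sigma_N(A')]+\mathbb E[\sigma_N(B)]\\
&=\sigma(A)+\mathbb E|\varphi'(B)|\\
&\le\sigma(A)+\sigma(B),
\end{aligned}
$$
where the last step is Lemma 5.1(c). As $\sigma(\emptyset)=0$, this is (5.4). □

## 6 Conclusions

A single induction gives submodularity, and with it the $1-1/\mathrm e-\varepsilon$ guarantee, for the Independent Cascade model and for all instances of the Linear Threshold model. The induction works because deleting a seed keeps a system submodular and, on average, does not increase its activation functions.

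The proof of Theorem 1.2 is unchanged if nodes are counted with non-negative weights; the constant 1 in (5.5) becomes the weight of $u$. This also recovers the more general objectives of [6]. Given a monotone submodular $g:2^V\to[0,1]$ with $g(\emptyset)=0$, add a node that influences nobody and becomes active once $g(A_t\cap V)$ reaches an independent uniform threshold. Put all the weight on that node. The weighted influence of $A\subseteq V$ is then $\mathbb E[g(\varphi(A))]$, which is therefore monotone and submodular in $A$.
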